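\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\ind}{\mathbf1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\operatorname{KL}}\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}\newcommand{\cS}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\title{Suprema of canonical processes\\with negatively dependent selectors}
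\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Let $X$ be a random subset of a finite set. Assume that its Palm laws decrease: conditioning on the presence of one more point makes the other points stochastically scarcer. This holds for all strongly Rayleigh sets, among them Hermitian determinantal processes and random spanning trees. We prove that any random set whose joint inclusion probabilities are at most those of $X$ is dominated, in increasing convex order, by a universal multiple of $X$. The expected supremum of every positive linear process over $X$ is therefore equivalent to a first-moment functional of its exact inclusion probabilities. This is the fractional form of the Park--Pham selector theorem without independence. For strongly Rayleigh $X$ we deduce a two-sided chaining and covering formula, with universal constants, for sums with independent random signs. The formula also holds for centered linear statistics under a uniform lower bound on their variances, with a constant depending on that bound. The main argument plants points one weight scale at a time and resamples the index. A random colouring protects the points secured at earlier scales.
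\end{abstract}
\tableofcontents
\clearpage

\section{The results and the plan of the proof}
Let $X$ be a random subset of $[d]$. We identify sets with their indicator vectors, so that $\ip tX=\sum_{i\in X}t_i$. Put
\[
\rho(S)=\PP(S\subset X),\qquad p_i=\rho(\{i\}),
\]
and assume $p_i>0$ for all $i$. If $\rho(S)>0$, the \emph{Palm law} $P_S$ is the law of $X$ given $S\subset X$. Write $P=P_\emptyset$. We say that $X$ has \emph{decreasing Palm laws} if
\begin{equation}\label{palm}
\E\bigl[g(X\setminus\{i\})\mid S\cup\{i\}\subset X\bigr]
\le\E\bigl[g(X\setminus\{i\})\mid S\subset X\bigr]
\end{equation}
whenever $g$ is nondecreasing, $i\notin S$ and $\rho(S\cup\{i\})>0$. Both negative regression \cite{DR} and conditional negative association imply \eqref{palm} directly from their definitions.

The set $X$ is \emph{strongly Rayleigh} if $\E\prod_{i\in X}z_i\ne0$ whenever all $\operatorname{Im}z_i>0$. Such sets are conditionally negatively associated \cite{BBL}, so they satisfy \eqref{palm}. They include independent selectors, uniform samples without replacement, weighted spanning trees, and all determinantal sets with a Hermitian kernel $0\le K\le I$, for which $\rho(S)=\det K_S$.

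For a bounded random vector $W$, a finitely supported law $\mu$ and a finite nonempty set $T$, let
\[
B_W(\mu)=\sup_{\theta\sim\mu}\E\ip\theta W,\qquad
\cS_W(T)=\E\max_{t\in T}|\ip tW|,
\]
where the supremum runs over couplings of $\theta$ and $W$. For $T\subset\R_+^d$ define
\begin{equation}\label{cover}
\cC_\rho(T)=\min\Bigl\{\sum_Sw_S\rho(S):\ w_S\ge0,\ \
\max_{t\in T}\ip tA\le\sum_{S\subset A}w_S\ \text{ for all }A\subset[d]\Bigr\}.
\end{equation}
This is the best bound on $\cS_X(T)$ obtainable by majorizing the supremum by a polynomial with nonnegative coefficients. Throughout, $C$ denotes a universal constant which may change between occurrences.

\begin{theorem}\label{positive}
Let $X$ have decreasing Palm laws, and let $U$ be any random set with
\begin{equation}\label{dominated}
\PP(S\subset U)\le\PP(S\subset X)\qquad\text{for all }S\subset[d].
\end{equation}
Then $B_U(\mu)\le CB_X(\mu)$ for every finitely supported $\mu$ on $\R_+^d$, and
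\[
\E f(U)\le\E f(CX)
\]
for every convex, coordinatewise nondecreasing $f:\R^d\to\R$. Consequently, for every finite $T\subset\R_+^d$,
\begin{equation}\label{positiveformula}
C^{-1}\cC_\rho(T)\le\E\max_{t\in T}\sum_{i\in X}t_i\le\cC_\rho(T).
\end{equation}
\end{theorem}

For a determinantal set, \eqref{positiveformula} evaluates every positive supremum by a linear program in the principal minors of the kernel. In general $\rho(S)$ cannot be replaced by $\prod_{i\in S}p_i$; see Section~\ref{scope}.

Signed sums need a second term, which accounts for cancellation. Given positive weights $c$ on a finite set $E$, put $\|h\|_{q,c}=(\sum_ec_e|h_e|^q)^{1/q}$. For finite $V\subset\R^E$ let
\begin{equation}\label{gamma}
\Gamma_c(V)=\inf\max_{v\in V}\sum_{n\ge0}
\bigl(2^{n/2}\|v-\pi_nv\|_{2,c}+2^n\|v-\pi_nv\|_\infty\bigr).
\end{equation}
The infimum is over maps $\pi_n:V\to\R^E$ with $\pi_0=0$ and $|\pi_n(V)|\le e^{2^n}$. This is a form of Talagrand's $\gamma_2+\gamma_1$ functional of $V\cup\{0\}$. Set
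\[
\cD(T)=\inf\Bigl\{\Gamma_p\bigl(v(T)\bigr)+\cC_\rho\bigl(\{|a(t)|:t\in T\}\bigr):\
t=v(t)+a(t)\text{ for all }t\in T\Bigr\},
\]
with absolute values taken coordinatewise. Write $\eps X=(\eps_iX_i)_{i\le d}$, where the $\eps_i$ are independent symmetric signs, independent of $X$.

\begin{theorem}\label{signed}
Let $X$ be strongly Rayleigh. For every finite $T\subset\R^d$,
\begin{equation}\label{signedformula}
C^{-1}\cD(T)\le\cS_{\eps X}(T)\le C\cD(T).
\end{equation}
Next, let either $H=\R^d$, or let $|X|$ be deterministic and $H=\{h:\ip hp=0\}$. Suppose that, for some $0<\delta\le1$,
\begin{equation}\label{gap}
\Var\ip hX\ge\delta\sum_ip_ih_i^2\qquad(h\in H).
\end{equation}
Then, for every finite $T\subset H$,
\begin{equation}\label{centeredformula}
C^{-1}\delta\,\cD(T)\le\cS_{X-p}(T)\le C\cD(T).
\end{equation}
\end{theorem}

Without \eqref{gap} we still have a lower bound, expressed through the covariance. Put $X_0=-|X|$ and $c_{ij}=-\Cov(X_i,X_j)$ for $0\le i<j\le d$. Let $E$ consist of the pairs with $c_{ij}>0$, and let $(\nabla t)_{ij}=t_j-t_i$, where $t_0=0$.

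\begin{proposition}\label{covariance}
For every strongly Rayleigh $X$ and every finite $T\subset\R^d$ there is a decomposition $\nabla t=v(t)+a(t)$ in $\R^E$ such that
\[
\Gamma_c(v(T))+\max_{t\in T}\|a(t)\|_{1,c}\le C\,\cS_{X-p}(T).
\]
\end{proposition}
For independent fair coins this is the Bernoulli theorem of Bednorz and Lata\l a \cite{BL}.

Hu, Wang and Wu \cite{HWW} evaluated $B_W(\mu)$ for independent symmetric coordinates with log-concave tails. Our starting point is the proof of their theorem by Bednorz, Martynek and Meller \cite{BMM}, whose last section notes that it does not extend the result to negatively associated vectors. For independent selectors, \eqref{positiveformula} follows from Talagrand's conjecture \cite{Tal10}, proved by Park and Pham \cite{PP}; see also \cite{BMMsel,Pham}. Signed sums of independent terms were reduced to positive sums by Bednorz and Martynek \cite{BM}; see \cite{Tal21}. Recent lower bounds for dependent coordinates concern log-concave laws: see \cite{BMMNA} for negatively associated magnitudes and \cite{Zhao,BMweak} for the general case. For strongly Rayleigh sets and under negative regression, concentration inequalities were proved in \cite{PePe,GV}. These lead to upper bounds on suprema, whereas the issue here is a matching lower bound.

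The counting proofs for independent selectors use the effect of adding a set to the sample on its probability. For a spanning tree the enlarged sample has probability zero. Conditioning on the added set instead removes other points, possibly very heavy ones. Sections~\ref{overlapsec} and~\ref{coloursec} overcome this difficulty and prove Theorem~\ref{positive}. Sections~\ref{fouriersec}--\ref{finish} prove the other two statements. Besides finite-dimensional duality and standard entropy estimates, we use Strassen's monotone coupling theorem \cite{Strassen}, the contraction principle \cite{LT}, the Poisson inequality for bounded analytic functions \cite{Koosis}, and two facts on stable polynomials recalled in Section~\ref{fouriersec}.

\section{Palm couplings and chaining}
Logarithms are natural, and $I$ denotes mutual information.

\begin{lemma}\label{basic}
Let $X$ have decreasing Palm laws.
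\begin{enumerate}
\item[(a)] If $S\subset S'$ and $\rho(S')>0$, there is a Markov kernel $Q_{S,S'}$ which carries $P_S$ to $P_{S'}$ and moves each set $z$ to a subset of $z\cup(S'\setminus S)$.
\item[(b)] $\rho(A\cup A')\rho(A\cap A')\le\rho(A)\rho(A')$ for all $A,A'$.
\item[(c)] If all $u_i\ge1$, or all $u_i\in[0,1]$, then $\E\prod_{i\in X}u_i\le\exp\sum_ip_i(u_i-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
When $S'=S\cup\{i\}$, part (a) is Strassen's theorem applied to \eqref{palm}. Composing these kernels gives the general case.

In (b) we may assume $\rho(A\cup A')>0$. The kernel $Q_{A\cap A',A}$ adds no point of $A'\setminus A$. Thus $A'\setminus A$ is no more likely to be present under $P_A$ than under $P_{A\cap A'}$, which is the assertion.

For (c), condition \eqref{palm} with $S=\emptyset$ shows that $u_1^{X_1}$ and $\prod_{i>1}u_i^{X_i}$ have nonpositive covariance. Induction bounds the expectation by $\prod_i(1+p_i(u_i-1))$.
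\end{proof}

\begin{lemma}\label{chaining}
Let $X$ have decreasing Palm laws, and let $W=\eps X$ or $W=X-p$. Then $\cS_W(V)\le C\Gamma_p(V)$ for every finite $V\subset\R^d$.
\end{lemma}
\begin{proof}
Lemma~\ref{basic}(c) gives $\log\E e^{\ip h{\eps X}}\le\sum_ip_i(\cosh h_i-1)$. Separating the positive and negative coordinates of $h$ by Cauchy--Schwarz, it also gives
\[
\log\E e^{\ip h{X-p}}\le\tfrac12\sum_ip_i(e^{2h_i}-1-2h_i).
\]
Both bounds are at most $3\|h\|_{2,p}^2$ when $\|h\|_\infty\le1$. Hence
\[
\PP\bigl(|\ip hW|>C(\sqrt s\,\|h\|_{2,p}+s\|h\|_\infty)\bigr)\le2e^{-s}\qquad(s>0).
\]
For maps as in \eqref{gamma} there are at most $e^{3\cdot2^n}$ increments $\pi_{n+1}v-\pi_nv$. Apply the tail bound to each with $s=u2^n$, where $u\ge4$. The total exceptional probability is at most $Ce^{-u}$. Sum the increments and integrate in $u$.
\end{proof}

\section{Planted sets and the overlap bound}\label{overlapsec}
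In this section and the next, $X$ has decreasing Palm laws. For $0<\kappa\le1$, call a random set $A$ \emph{$\kappa$-spread} if
\[
\PP(S\subset A)\le\kappa^{|S|}\rho(S)\qquad\text{for all }S.
\]
Then $\rho(A)>0$ almost surely, and every random subset of $A$ is also $\kappa$-spread. Call $(A,Z)$ \emph{planted} if the conditional law of $Z$ given $A$ is $P_A$.

The next lemma says that $Z$ conceals most of the planted points. It allows side information, which will be needed in Section~\ref{coloursec}.

\begin{lemma}[Overlap bound]\label{overlap}
Let $A$ be $\kappa$-spread and $(A,Z)$ planted. Let $A'$ be defined on the same space, with $(A',Z)\overset d=(A,Z)$. Then
\[
\log(1/\kappa)\,\E|A\cap A'|\le I(A;A'\mid Z)+(\log2)\,\E|A|.
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the law of $A$. Below, $a,a'$ range over the support of $\pi$, and $z$ over the support of $P$. The law of $(A,Z)$ is
$j(a,z)=\pi(a)P(z)\ind_{\{a\subset z\}}/\rho(a)$. Consider the measure
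\[
q(a,a',z)=\frac{j(a,z)j(a',z)}{P(z)}\,\kappa^{-|a\cap a'|}\,2^{-|a|}.
\]
Sum over $z$, use Lemma~\ref{basic}(b), and group the sets $a'$ according to $S=a\cap a'$. The total mass of $q$ is
\[
\sum_{a,a'}\frac{\pi(a)\pi(a')}{2^{|a|}\kappa^{|a\cap a'|}}\,
\frac{\rho(a\cup a')}{\rho(a)\rho(a')}
\le\sum_a\frac{\pi(a)}{2^{|a|}}\sum_{S\subset a}
\frac{\PP(S\subset A)}{\kappa^{|S|}\rho(S)}\le1.
\]
The relative entropy of the law of $(A,A',Z)$ with respect to $q$ is therefore nonnegative. If $\nu$ is the law of $Z$, this relative entropy equals
\[
I(A;A'\mid Z)-\KL(\nu\Vert P)-\log(1/\kappa)\,\E|A\cap A'|+(\log2)\,\E|A|.
\]
Since $\KL(\nu\Vert P)\ge0$, the lemma follows.
\end{proof}

\section{Coloured resampling and the positive comparison}\label{coloursec}
We couple a spread set with $X$ so that $X$ contains most of its weight. The weights are treated from the largest scale downwards. Resampling at a new scale changes the whole index, including its heavy points, and these might then fall outside $X$. To prevent this we reveal a random colouring which separates the points already secured from the points added by planting. Its information cost is at most one bit per point.

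\begin{proposition}\label{capture}
Let $R>1$ and $\kappa=8^{-R}$. Let $L$ be a finitely valued label which determines a vector $\theta(L)\in\R_+^d$ and a $\kappa$-spread set $V(L)$. There is a coupling of $L$ and $X$ such that
\[
\E\ip{\theta(L)}{V(L)\setminus X}\le\frac2{\log R}\,\E\ip{\theta(L)}{V(L)}.
\]
\end{proposition}
\begin{proof}
Let $\theta_*$ be the largest value of any coordinate of $\theta$; we may assume $\theta_*>0$. Fix $u\in[0,1)$, to be chosen at the end, and put $r_k=\theta_*R^{u+1-k}$ for $k\ge1$. Define functions of the label by
\[
V_k=\{i\in V:r_{k+1}<\theta_i\le r_k\},\qquad A_k=V_1\cup\dots\cup V_k,
\]
with $A_0=\emptyset$. Set $n_k=\E|A_k(L)|$. For some finite $N$, the set $A_N$ contains every point of $V$ of positive weight, for every value of the label.

For $k=0,\dots,N$ we construct a random tuple $(X,L,Z,F)$ with the following properties:
\begin{enumerate}
\item[(i)] $X$ and $L$ have their prescribed laws, and $Z$ given $L$ has law $P_{A_k(L)}$;
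\item[(ii)] $F\subset A_k(L)\cap X$;
\item[(iii)] $\E|Z\setminus X|\le n_k$;
\item[(iv)] $\E\ip{\theta(L)}{A_k(L)\setminus F}\le\sum_{j=1}^kr_j(n_{j-1}+n_j/R)$.
\end{enumerate}
For $k=0$ take $Z=X$ independent of $L$, and $F=\emptyset$. Suppose that the tuple has been constructed for $k-1$.

\paragraph{Planting.}
Given the tuple, draw $Z^+$ from $Q_{A_{k-1}(L),A_k(L)}(Z,\cdot)$. Then $Z^+$ given $L$ has law $P_{A_k(L)}$, and
\begin{equation}\label{garbage}
G:=Z^+\setminus X\subset(Z\setminus X)\cup V_k(L).
\end{equation}
In particular $\E|G|\le n_k$. The sets $F$ and $G$ are disjoint because $F\subset X$.

\paragraph{Colouring.}
Given all the preceding variables, choose $\sigma\in\{0,1\}^d$ uniformly subject to $\sigma=1$ on $F$ and $\sigma=0$ on $G$. Its conditional entropy given these variables is $(d-\E|F|-\E|G|)\log2$. Its conditional entropy given $Z^+$ is at most $d\log2$. Hence
\begin{equation}\label{hint}
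I(A_k(L);\sigma\mid Z^+)\le(\E|F|+\E|G|)\log2\le2n_k\log2.
\end{equation}

\paragraph{Resampling.}
Draw $(L',F')$ from the conditional law of $(L,F)$ given $(Z^+,\sigma)$, conditionally independently of everything else. The set $X$ is not resampled. We have
\begin{equation}\label{samelaw}
(L',F',Z^+,\sigma)\overset d=(L,F,Z^+,\sigma).
\end{equation}
Thus $F'\subset A_{k-1}(L')\subset Z^+$, and $\sigma=1$ on $F'$. Since $\sigma=0$ on $Z^+\setminus X$, it follows that $F'\subset X$.

Put $F^+=F'\cup(V_k(L')\cap X)$. The tuple $(X,L',Z^+,F^+)$ satisfies (i)--(iii) at level $k$. For (iv), write
\begin{equation}\label{lost}
A_k(L')\setminus F^+=\bigl(A_{k-1}(L')\setminus F'\bigr)\cup\bigl(V_k(L')\setminus X\bigr).
\end{equation}
By \eqref{samelaw}, the first set on the right has the same expected weight as at the previous level. Since $V_k(L')\subset Z^+$, inclusion \eqref{garbage} gives
\[
V_k(L')\setminus X\subset(Z\setminus X)\cup\bigl(A_k(L)\cap A_k(L')\bigr).
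\]
The set $A_k(L)$ is $\kappa$-spread, and $(A_k(L),Z^+)$ is planted. Data processing and \eqref{hint} bound $I(A_k(L);A_k(L')\mid Z^+)$ by $2n_k\log2$. Lemma~\ref{overlap} now yields
\[
\E|V_k(L')\setminus X|\le n_{k-1}+\frac{3n_k\log2}{\log(1/\kappa)}=n_{k-1}+\frac{n_k}R.
\]
Each of these points has $\theta(L')$-weight at most $r_k$. Together with \eqref{lost}, this proves (iv).

\paragraph{Choice of the scales.}
At level $N$, properties (ii) and (iv) bound $\E\ip\theta{V\setminus X}$ by $\sum_{j\le N}r_j(n_{j-1}+n_j/R)$. This quantity depends only on $u$ and the law of $L$. A point $i\in V_k$ contributes to it at most
\[
\sum_{j>k}r_j+\frac1R\sum_{j\ge k}r_j=\frac{2R}{R-1}\,r_{k+1}.
\]
If $u$ is uniform on $[0,1)$, then for each fixed value of $\theta_i$ we have $r_{k+1}=\theta_iR^{-s}$ with $s$ uniform on $(0,1]$. Since $\E R^{-s}=(R-1)/(R\log R)$, the average contribution is at most $2\theta_i/\log R$. Some fixed $u$ therefore gives the required bound.
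\end{proof}

\begin{proof}[Proof of Theorem~\ref{positive}]
Take $R=e^4$ and $\kappa=8^{-R}$. Consider any coupling of $U$ with a finitely valued $\theta\in\R_+^d$. Obtain $V$ by keeping each point of $U$ independently with probability $\kappa$. By \eqref{dominated}, $V$ is $\kappa$-spread. Proposition~\ref{capture}, with $L=(\theta,U,V)$, gives a coupling for which
\begin{equation}\label{gain}
\E\ip\theta X\ge\tfrac12\E\ip\theta V=\tfrac\kappa2\,\E\ip\theta U.
\end{equation}
This proves the prescribed-law comparison with $C=2/\kappa$.

If $f$ is convex and nondecreasing, let $\theta$ be a subgradient of $f$ at $U$, chosen as a function of $U$. Its coordinates are nonnegative, and $f(CX)\ge f(U)+\ip\theta{CX-U}$. Take expectations and use \eqref{gain}.

Finally let $f(x)=\max_{t\in T}\ip tx$. Substituting $A=X$ in \eqref{cover} gives the upper bound in \eqref{positiveformula}. By linear programming duality,
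\[
\cC_\rho(T)=\max\Bigl\{\sum_A\pi(A)f(A):\ \pi\ge0,\ \
\sum_{A\supset S}\pi(A)\le\rho(S)\text{ for all }S\Bigr\}.
\]
The constraint for $S=\emptyset$ says that $\pi$ has mass at most one. Put any missing mass at the empty set. A maximizer is then the law of a set $U$ satisfying \eqref{dominated}, so $\cC_\rho(T)=\E f(U)\le C\E f(X)$.
\end{proof}

\section{Characteristic functions and replication}\label{fouriersec}
We use the following two published facts.
\begin{itemize}
\item Every strongly Rayleigh subset of $[d]$ has the law of $\widehat X\cap[d]$ for a strongly Rayleigh $\widehat X\subset[2d]$ with $|\widehat X|=d$ \cite[Theorem 4.2]{BBL}.
\item Let $q(t,r,s)$ be a real homogeneous polynomial of degree $n$ with $q(1,0,0)=1$. If $q(\cdot,r,s)$ has only real roots for all real $r,s$, then $q=\det(tI+rA+sB)$ for some real symmetric $n\times n$ matrices $A,B$ \cite{HV,LPR}.
\end{itemize}
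Functions of a vector are applied coordinatewise.

\begin{lemma}\label{stable}
If $X$ is strongly Rayleigh, then for every $h\in\R^d$,
\[
\bigl|\E e^{\ii\ip hX}\bigr|^2\le\exp\bigl(-\Var\ip{\cos h-\ind}X-\Var\ip{\sin h}X\bigr).
\]
\end{lemma}
\begin{proof}
Passing to $\widehat X$ and extending $h$ by zeros, we may assume that $|X|=n\ge1$ is deterministic. Let $g(z)=\E\prod_{i\in X}z_i$, $x=\cos h$ and $y=\sin h$. The polynomial $g(t\ind+rx+sy)$ has only real roots in $t$, by the strong Rayleigh property and conjugation. It therefore equals $\det(tI+rA+sB)$.

Compare the coefficients of $r^2$ in $\log g(\ind+rx)=\log\det(I+rA)$. This gives $\tr A^2=\sum_ip_ix_i^2-\Var\ip xX$. The same identity holds for $B$ and $y$. Since $\sum_ip_i=n$,
\[
\|A+\ii B\|_{\rm HS}^2=n-\omega,\qquad \omega=\Var\ip xX+\Var\ip yX.
\]
The arithmetic--geometric mean inequality for the squared singular values yields
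\[
|g(x+\ii y)|^2=|\det(A+\ii B)|^2\le(1-\omega/n)^n\le e^{-\omega}.
\]
Subtracting $\ind$ from $x$ does not change its variance, as $|X|$ is fixed.
\end{proof}

Until the end of Section~\ref{clipsec}, $W$ is a bounded centered vector in $\R^d$, the $c_e$ are positive weights on a finite set $E$, and $\nabla:\R^d\to\R^E$ is any linear map. We assume that, for some $0<\delta\le1$,
\begin{equation}\label{decay}
\bigl|\E e^{\ii\ip hW}\bigr|\le\exp\Bigl(-\delta\sum_ec_e\bigl(1-\cos(\nabla h)_e\bigr)\Bigr)
\qquad(h\in\R^d).
\end{equation}
Fix a finite $T\subset\R^d$ and put $\chi(s)=\min(1,s^2)$. For $r>0$ and a probability law $\nu$ on $T$, define
\[
D_r(x,y)=\sum_ec_e\chi\Bigl(\frac{(\nabla x-\nabla y)_e}r\Bigr),\qquad
\ell_r(x,\nu)=-\log\sum_y\nu(y)e^{-D_r(x,y)}.
\]
The function $\ell_r(x,\nu)$ takes values in $[0,\sum_ec_e]$. It is nonincreasing in $r$, and is continuous and convex in $\nu$.

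\begin{lemma}\label{entropy}
For every probability law $\mu$ on $T$,
\[
\int_0^\infty\sum_x\mu(x)\ell_r(x,\mu)\,dr\le M:=\frac{6\pi}\delta\,\cS_W(T).
\]
\end{lemma}
\begin{proof}
We first recall a bound for the logarithmic integral. If $\lambda$ is a finitely supported probability law on $\R$, with mean $m$ and largest support point $b$, then
\begin{equation}\label{logint}
\int_0^\infty-\log|\widehat\lambda(1/r)|^2\,dr\le\pi(b-m).
\end{equation}
Indeed, $\Phi(z)=\int e^{\ii z(b-x)}d\lambda(x)$ is entire and has modulus at most one in the upper half-plane. Jensen's inequality and the Poisson inequality give, for $y>0$,
\[
-y(b-m)\le\log\Phi(\ii y)\le\frac1\pi\int_\R\frac y{\xi^2+y^2}\log|\Phi(\xi)|\,d\xi.
\]
Divide by $y$ and let $y\downarrow0$, using monotone convergence. Since $|\Phi|=|\widehat\lambda|$ is even on $\R$, the substitution $\xi=1/r$ gives \eqref{logint}.

To remove the periodicity in \eqref{decay}, let $Y=\sum_{j\ge0}2^{-j}W^{(j)}$, with independent copies $W^{(j)}$ of $W$. Then $\cS_Y(T)\le2\cS_W(T)$. Also
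$\sum_j(1-\cos(2^{-j}s))\ge\chi(s)/3$: use $j=0$ if $|s|\le1$, and otherwise an index with $2^{-j}|s|\in[1,2]$. Hence
\begin{equation}\label{decaytwo}
\bigl|\E e^{\ii\ip{x-y}Y/r}\bigr|\le e^{-\delta D_r(x,y)/3}.
\end{equation}

Suppose that $\mu$ has rational weights, and let $N$ be a multiple of their common denominator. Let $T_N\subset T^N$ be the set of sequences with empirical law $\mu$. Given independent copies $Y_1,\dots,Y_N$ of $Y$, let $\lambda$ be the law of $\sum_l\ip{x_l}{Y_l}$ for $(x_l)$ uniform on $T_N$. For this random law, $\E m=0$ and $\E b\le2N\cS_W(T)$. By \eqref{logint} and Jensen's inequality,
\begin{equation}\label{replicated}
\int_0^\infty-\frac1N\log\E|\widehat\lambda(1/r)|^2\,dr\le2\pi\cS_W(T),
\end{equation}
and the integrand is nonnegative.

Expand the square using two independent uniform elements of $T_N$. Their joint empirical law $J$ has both marginals $\mu$. There are at most $(N+1)^{|T|^2}$ possibilities for $J$. Each has probability at most $(N+1)^{2|T|}e^{-N\KL(J\Vert\mu\otimes\mu)}$, because $\mu^{\otimes N}(T_N)\ge(N+1)^{-|T|}$. The entropy variational formula, applied to each row of $J$, gives
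\[
\KL(J\Vert\mu\otimes\mu)+\E_JD_r\ge\sum_x\mu(x)\ell_r(x,\mu).
\]
Using \eqref{decaytwo} and $\delta/3\le1$, we obtain
\[
\E|\widehat\lambda(1/r)|^2\le(N+1)^{|T|^2+2|T|}
\exp\Bigl(-\frac{N\delta}3\sum_x\mu(x)\ell_r(x,\mu)\Bigr).
\]
Fatou's lemma in \eqref{replicated} proves the claim for rational $\mu$. Continuity in $\mu$ and a second application of Fatou's lemma give the general case.
\end{proof}

\section{The clipped decomposition}\label{clipsec}
We convert Lemma~\ref{entropy} into a decomposition, using clipped increments as in \cite{HWW,BMM}.

\begin{proposition}\label{decomposition}
Under \eqref{decay} there is a decomposition $\nabla x=v(x)+a(x)$, $x\in T$, with
\[
\Gamma_c(v(T))+\max_{x\in T}\|a(x)\|_{1,c}\le C\delta^{-1}\cS_W(T).
\]
\end{proposition}
\begin{proof}
Adding $0$ to $T$ does not change $\cS_W(T)$, so assume $0\in T$. Apply Lemma~\ref{entropy} to $\mu=(\delta_0+\delta_x)/2$. Since $-\log((1+e^{-s})/2)\ge\min(1,s)/3$ for $s\ge0$,
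\[
\int_0^\infty\min\{1,D_r(x,0)\}\,dr\le3M\qquad(x\in T).
\]
If $M=0$, then $\nabla$ vanishes on $T$ and there is nothing to prove. Otherwise put $r_k=2^{2-k}M$ for $k\ge0$. Monotonicity gives $D_r(x,0)\le1$ for $r\ge r_0$. As $\int_{|s|}^\infty\chi(s/r)\,dr=|s|$, it follows that
\begin{equation}\label{large}
\sum_ec_e|(\nabla x)_e|\,\ind_{\{|(\nabla x)_e|>r_0\}}\le3M.
\end{equation}

\paragraph{Nets.}
By Lemma~\ref{entropy} and monotonicity, $\sum_x\mu(x)\sum_{k\ge1}r_k\ell_{r_k}(x,\mu)\le2M$ for every $\mu$. The function $\nu\mapsto\sum_{k\ge1}r_k\ell_{r_k}(x,\nu)$ is continuous and convex. The minimax theorem thus supplies one $\nu$ for which it is at most $2M$ at every $x\in T$. Put $m_0(x)=1$ and $m_k(x)=1+\ell_{r_k}(x,\nu)$ for $k\ge1$. Then
\begin{equation}\label{budget}
\sum_{k\ge0}r_km_k(x)\le10M\qquad(x\in T).
\end{equation}

For $k\ge1$, let $O_k(x)=\{y\in T:D_{r_k}(x,y)\le m_k(x)\}$. The definition of $\ell$ gives $e^{1-m_k(x)}\le\nu(O_k(x))+e^{-m_k(x)}$, so $\nu(O_k(x))\ge e^{-m_k(x)}$. Go through $T$ in increasing order of $m_k$, and keep a point if its set $O_k$ is disjoint from those of the points already kept. For each $x$ there is a kept point $\tau_kx$ with $m_k(\tau_kx)\le m_k(x)$ and $O_k(\tau_kx)\cap O_k(x)\ne\emptyset$.

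The weights $w_k(z)=\nu(O_k(z))$ of the kept points sum to at most one. Since $\chi(s+t)\le2\chi(s)+2\chi(t)$,
\begin{equation}\label{net}
D_{r_k}(x,\tau_kx)\le4m_k(x),\qquad w_k(\tau_kx)\ge e^{-m_k(x)}.
\end{equation}
With $\tau_0=0$, the first inequality also holds for $k=0$. Let $\clip_s$ be the coordinatewise projection onto $[-s,s]$, and define
\[
\Delta_k(x)=\clip_{3r_k/2}(\nabla\tau_{k+1}x-\nabla\tau_kx),\qquad
v(x)=\sum_{k\ge0}\Delta_k(x),\qquad a(x)=\nabla x-v(x).
\]

\paragraph{The remainder.}
Fix $x$ and $e$, and let $k$ be the first level with $|(\nabla x-\nabla\tau_kx)_e|>r_k$. If there is no such level, nothing is clipped in coordinate $e$ and $a(x)_e=0$. If $k=0$, then $|a(x)_e|\le|(\nabla x)_e|+3r_0$. If $k\ge1$, the increments with index less than $k-1$ telescope, so
\[
|a(x)_e|\le r_{k-1}+\tfrac32\sum_{j\ge k-1}r_j=8r_k.
\]
The coordinates with a given value of $k$ have total weight at most $D_{r_k}(x,\tau_kx)$. Thus \eqref{large}, \eqref{budget} and \eqref{net} give $\|a(x)\|_{1,c}\le CM$.

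\paragraph{The chain.}
Put $b_0=0$ and $b_k(x)=\sum_{j=1}^k(m_j(x)+1)$. For $s,t\ge0$ we have $\min(3/2,s+t/2)^2\le C(\chi(s)+\chi(t))$. Together with \eqref{net}, this gives
\begin{equation}\label{increments}
\|\Delta_k(x)\|_{2,c}^2\le Cr_k^2b_{k+1}(x),\qquad\|\Delta_k(x)\|_\infty\le\tfrac32r_k.
\end{equation}
The partial sum $v_k(x)=\sum_{j<k}\Delta_j(x)$ is determined by the word $(\tau_1x,\dots,\tau_kx)$. Give this word the weight $e^{-k}\prod_{j\le k}w_j(\tau_jx)$, which is at least $e^{-b_k(x)}$. All nonempty words together have weight at most $1/(e-1)$.

Let $k_n(x)$ be the largest $k$ with $b_k(x)\le2^n$. Then $k_0(x)=0$, and the vectors $v_{k_n(x)}(x)$ take at most $1+e^{2^n}/(e-1)\le e^{2^n}$ values. Use them as the approximations in \eqref{gamma}, after choosing one preimage for each point of $v(T)$. The increment $\Delta_j(x)$ occurs in $v(x)-v_{k_n(x)}(x)$ only when $2^n<b_{j+1}(x)$. Summing first over $n$, we get
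\[
\Gamma_c(v(T))\le C\max_x\sum_{j\ge0}
\Bigl(\sqrt{b_{j+1}(x)}\,\|\Delta_j(x)\|_{2,c}+b_{j+1}(x)\|\Delta_j(x)\|_\infty\Bigr).
\]
By \eqref{increments}, the sum is at most $C\sum_jr_jb_{j+1}(x)\le C\sum_kr_km_k(x)$. Apply \eqref{budget}.
\end{proof}

\section{Completion of the signed and centered theorems}\label{finish}
\begin{proof}[Proof of Proposition~\ref{covariance}]
The coordinates of $\widehat X$ are pairwise negatively correlated. Hence all $c_{ij}\ge0$, including $c_{0j}=-\sum_{l>d}\Cov(\widehat X_l,\widehat X_j)$. Since $\sum_{i=0}^dX_i=0$,
\[
\Var\ip hX=\sum_ec_e(\nabla h)_e^2.
\]
Apply this to $\cos h-\ind$ and $\sin h$. Lemma~\ref{stable} becomes \eqref{decay} for $W=X-p$, with $\delta=1$. Now use Proposition~\ref{decomposition}.
\end{proof}

The last ingredient is a version of the Gin\'e--Zinn inequality. It shows that the remainder in the decomposition does not rely on cancellation.

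\begin{lemma}\label{absolute}
Let $X$ be strongly Rayleigh, and let $W=\eps X$ or $W=X-p$. For finite $\mathcal A\subset\R^d$, put $m=\max_{a\in\mathcal A}\|a\|_{1,p}$. Then
\[
\E\max_{a\in\mathcal A}\ip{|a|}X\le C\bigl(m+\cS_W(\mathcal A)\bigr).
\]
\end{lemma}
\begin{proof}
Pass to $\widehat X$ and extend the vectors by zeros, so that $|X|$ is deterministic. Let $X^\pm=\{i\in X:\eps_i=\pm1\}$. These two sets have the same law. Given $X$, every subset of $X$ has the same probability $2^{-|X|}$ of being $X^+$. Hence the conditional law of $X$ given $X^+=S$ is $P_S$, and Lemma~\ref{basic}(b) gives
\[
0\le\E[X^-\mid X^+]\le p\qquad\text{coordinatewise}.
\]
Conditional Jensen therefore yields
\[
\E\max_a\ip{|a|}{X^+}\le\E\max_a\ip{|a|}{\eps X}+m,\qquad
\cS_{X^+}(\mathcal A)\le\cS_X(\mathcal A)+m.
\]
The contraction principle \cite[Theorem 4.12]{LT}, applied conditionally on $X$ to $s\mapsto|s|$, gives $\E\max_a\ip{|a|}{\eps X}\le2\cS_{\eps X}(\mathcal A)$. Since $X=X^++X^-$, the first inequality proves the lemma for $W=\eps X$. The second gives
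\[
\cS_{\eps X}(\mathcal A)\le2\cS_{X^+}(\mathcal A)\le2\cS_{X-p}(\mathcal A)+4m,
\]
which proves the other case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{signed}]
Let $W=\eps X$ or $W=X-p$. For any decomposition $t=v(t)+a(t)$, Lemma~\ref{chaining} and Jensen's inequality give
\[
\cS_W(T)\le C\Gamma_p(v(T))+2\E\max_t\ip{|a(t)|}X.
\]
The upper bound in \eqref{positiveformula} then gives $\cS_W(T)\le C\cD(T)$.

For the lower bounds, set $\delta=1$ when $W=\eps X$. We claim that there is a decomposition in $\R^d$ with
\begin{equation}\label{goal}
\Gamma_p(v(T))+\max_t\|a(t)\|_{1,p}\le C\delta^{-1}\cS_W(T).
\end{equation}
If $W=\eps X$, Lemma~\ref{basic}(c) gives
\[
\bigl|\E e^{\ii\ip hW}\bigr|\le\E\prod_{i\in X}|\cos h_i|
\le\exp\Bigl(-\tfrac14\sum_ip_i(1-\cos2h_i)\Bigr).
\]
Proposition~\ref{decomposition} applies with $c=p$ and $\nabla h=2h$. If $W=X-p$ and $H=\R^d$, then Lemma~\ref{stable} and \eqref{gap} give \eqref{decay} with $c=p$ and $\nabla h=h$.

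In the remaining case $|X|=n$ is deterministic. Take $E=[d]^2$, $c_{ij}=p_ip_j/n$ and $(\nabla h)_{ij}=h_i-h_j$. Subtracting the $p$-weighted mean from an arbitrary $h$ and using \eqref{gap}, we get
\[
\Var\ip hX\ge\frac\delta2\sum_{i,j}c_{ij}(h_i-h_j)^2.
\]
By Lemma~\ref{stable}, condition \eqref{decay} holds with $\delta/2$. Apply the averaging map $u\mapsto(\sum_jp_ju_{ij}/n)_{i\le d}$ to the decomposition given by Proposition~\ref{decomposition}. This map sends $\nabla t$ to $t$ for $t\in H$. It is a contraction from $L_q(c)$ to $L_q(p)$ for $q=1,2,\infty$. This proves \eqref{goal} in every case.

By Lemma~\ref{chaining} and \eqref{goal},
\[
\cS_W(a(T))\le\cS_W(T)+\cS_W(v(T))\le C\delta^{-1}\cS_W(T).
\]
Theorem~\ref{positive} and Lemma~\ref{absolute} now give
\[
\cC_\rho(\{|a(t)|:t\in T\})\le C\,\E\max_t\ip{|a(t)|}X\le C\delta^{-1}\cS_W(T).
\]
Adding the chaining term yields $\cD(T)\le C\delta^{-1}\cS_W(T)$.
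\end{proof}

\section{Examples and limitations}\label{scope}
\paragraph{Arbitrary tails.}
Let $X$ be strongly Rayleigh, and let $\xi_i$ be independent, symmetric, finitely valued variables, independent of $X$. The marked set $\{(i,|\xi_i|):i\in X\}$ is strongly Rayleigh: its generating polynomial is obtained by replacing each $z_i$ by a convex combination of new variables. Taking $t_{(i,u)}=ux_i$ in \eqref{signedformula} evaluates the supremum of $|\sum_ix_i\xi_iX_i|$, with constants independent of the laws of the $\xi_i$. The case $X=[d]$ is a canonical process with independent coordinates and no tail assumption.

\paragraph{Higher inclusion probabilities matter.}
Take $N$ disjoint blocks of size $m^2$, and independently choose a uniform $m$-element subset of each. Their union $X$ is strongly Rayleigh, and
\[
\tfrac12\prod_{i\in S}p_i\le\rho(S)\le\prod_{i\in S}p_i\qquad(|S|\le\sqrt m).
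\]
The largest block count equals $m$. For independent selectors with the same marginals, its expectation tends to $m^2$ as $N\to\infty$. Thus the independent theory does not give the correct order.

Some restriction on the dependence is also needed. Let $X=[d]$ with probability $1/d$, and let $X$ be empty otherwise. Independent selectors $U$ of density $1/d$ satisfy \eqref{dominated}, but $\E\max_iU_i\ge1-e^{-1}$ and $\E\max_iX_i=1/d$.

\paragraph{The variance condition.}
For a determinantal set with $0\le K\le(1-\delta)I$, regard $h$ as a diagonal matrix. Then $\Var\ip hX=\tr(hKh(I-K))\ge\delta\tr(hKh)$. Thus \eqref{gap} holds with $H=\R^d$.

Condition \eqref{gap} also holds for spanning trees of expanders. Let $X$ be the uniform spanning tree of a simple $D$-regular graph, $D\ge2$, whose second smallest Laplacian eigenvalue is $\lambda\ge2$. We show that one may take $\delta=\lambda^2/(8D^2)$ on $H=p^\perp$. The transfer-current kernel $K$ is a projection \cite{BP}, so
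\[
\Var\ip hX=\sum_{e<f}K_{ef}^2(h_e-h_f)^2.
\]
On the edges directed out of a vertex $o$, this kernel equals $(I+\Lambda)^{-1}$. Here $\Lambda$ is the Schur complement, onto the neighbours of $o$, of the Laplacian of the graph with $o$ deleted. Deleting a vertex lowers $\lambda$ by at most one \cite{Fiedler}, so $\Lambda\ge I$ on $\ind^\perp$. This block of $K$ therefore has eigenvalue $1$ on $\ind$, and all its other eigenvalues are at most $1/2$.

The pairs of edges meeting at $o$ contribute half the squared Hilbert--Schmidt norm of the commutator of this block with $h$. Computing in an eigenbasis bounds this from below by one quarter of the variance of $h$ on a uniform edge at $o$. If $h\perp\ind$, the sum of these variances over $o$ is
\[
\frac2D\|h\|_2^2-\frac1{D^2}\sum_o\Bigl(\sum_{e\ni o}h_e\Bigr)^2\ge\frac\lambda{D^2}\|h\|_2^2,
\]
since the second squared singular value of the unsigned incidence matrix is $2D-\lambda$. Finally, $p_e$ is an effective resistance and is at most $2/\lambda$. Subtracting the $p$-weighted mean preserves $\Var\ip hX$ and decreases $\|h\|_{2,p}$, which proves the claim.

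\paragraph{What is not proved.}
The covers in \eqref{cover} are fractional. For independent selectors, \cite{PP} gives integral covers, and we do not extend that stronger conclusion. Theorem~\ref{positive} is not claimed under negative association alone. The constants are large and have not been optimized.

The lower bound in \eqref{centeredformula} needs some variance assumption. In the block example above, the difference of two block indicators has an identically zero centered statistic. When \eqref{gap} degenerates, as it does for large hyperuniform systems, Theorem~\ref{positive}, formula \eqref{signedformula} and Proposition~\ref{covariance} keep their universal constants. We do not obtain a two-sided formula for the centered process in that regime.

\paragraph{Sources of the arguments.}
Prescribed index laws, posterior resampling and replication by type classes are used as in \cite{Liu,LZ,HWW,BMM}. Lemma~\ref{overlap} adapts the planted second-moment proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ} to Palm laws and side information. Separating two disjoint sets by a random set is a familiar device; see, for example, \cite{HW}. The new step is its use to preserve all earlier scales in Proposition~\ref{capture}. The logarithmic integral bound is classical \cite{Koosis}, and the decomposition follows the pattern of \cite{BM,Tal21,HWW,BMM}. Lemma~\ref{entropy}, Proposition~\ref{decomposition} and Lemma~\ref{absolute} serve as tools, and no novelty is claimed for them.

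\begin{thebibliography}{99}
\bibitem{BL} W. Bednorz and R. Lata\l a, On the boundedness of Bernoulli processes, \emph{Ann. of Math.} 180 (2014), 1167--1203.
\bibitem{BM} W. Bednorz and R. Martynek, The suprema of infinitely divisible processes, \emph{Ann. Probab.} 50 (2022), 397--417.
\bibitem{BMweak} W. Bednorz and R. Martynek, Weak domination and convex order for Rademacher series, arXiv:2612.36381.
\bibitem{BMMsel} W. Bednorz, R. Martynek and R. Meller, The suprema of selector processes with the application to positive infinitely divisible processes, arXiv:2212.14636.
\bibitem{BMM} W. Bednorz, R. Martynek and R. Meller, An invariant variational proof for canonical processes with independent symmetric log-concave tails, arXiv:2609.19982.
\bibitem{BMMNA} W. Bednorz, R. Martynek and R. Meller, Sudakov minoration for unconditional log-concave vectors with negatively associated magnitudes, arXiv:2609.30525.
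\bibitem{BBL} J. Borcea, P. Br\"and\'en and T. M. Liggett, Negative dependence and the geometry of polynomials, \emph{J. Amer. Math. Soc.} 22 (2009), 521--567.
\bibitem{BP} R. Burton and R. Pemantle, Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances, \emph{Ann. Probab.} 21 (1993), 1329--1371.
\bibitem{DR} D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, \emph{Random Structures Algorithms} 13 (1998), 99--124.
\bibitem{Fiedler} M. Fiedler, Algebraic connectivity of graphs, \emph{Czechoslovak Math. J.} 23 (1973), 298--305.
\bibitem{GV} K. Garbe and J. Vondr\'ak, Concentration of Lipschitz functions of negatively dependent variables, arXiv:1804.10084.
\bibitem{HW} J. H\aa stad and A. Wigderson, The randomized communication complexity of set disjointness, \emph{Theory Comput.} 3 (2007), 211--219.
\bibitem{HV} J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} 60 (2007), 654--674.
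\bibitem{HWW} X. Hu, H. Wang and X. Wu, Majorizing measures for canonical processes with log-concave tails, arXiv:2609.13959.
\bibitem{Koosis} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{LPR} A. S. Lewis, P. A. Parrilo and M. V. Ramana, The Lax conjecture is true, \emph{Proc. Amer. Math. Soc.} 133 (2005), 2495--2499.
\bibitem{Liu} J. Liu, Simple and sharp generalization bounds via lifting, arXiv:2508.18682.
\bibitem{LZ} J. Liu and I. Zadik, A Bayesian proof of the Bernoulli theorem, arXiv:2608.11031.
\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, A second moment proof of the spread lemma, arXiv:2209.11347.
\bibitem{PP} J. Park and H. T. Pham, On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes, \emph{Ann. of Math.} 199 (2024), 1293--1321.
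\bibitem{PePe} R. Pemantle and Y. Peres, Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures, \emph{Combin. Probab. Comput.} 23 (2014), 140--160.
\bibitem{Pham} H. T. Pham, A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration, arXiv:2412.03540.
\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.
\bibitem{Tal10} M. Talagrand, Are many small sets explicitly small?, \emph{Proc. 42nd ACM Symposium on Theory of Computing} (2010), 13--36.
\bibitem{Tal21} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021.
\bibitem{Zhao} G. Zhao, Lata\l a's Sudakov minoration conjecture and the convex hull problem for log-concave vectors, preprint, aiXiv:2612.07099.
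\end{thebibliography}
\end{document}
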